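\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{lemma*}{Lemma}

\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cI{\mathcal I}
\def\cK{\mathcal K}
\def\cM{\mathcal M}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A finite time Donsker--Varadhan principle for arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the two large deviations bounds of Donsker and Varadhan hold at finite time, for every irreducible Markov chain on a finite set, every starting point and every set of measures, once the set is enlarged or shrunk by $K\sqrt{T/n}$ in a uniform distance between densities. Here $K$ is a universal constant, $T$ is the cover time of the symmetrized chain, and the time $n$ is at least $K^2T$. The exponent is exactly the Donsker--Varadhan functional and the prefactors are $1$ and $1/30$. For every lazy reversible chain, the radius in the lower bound is optimal as $n\to\infty$, up to a universal factor. We deduce a finite time Varadhan lemma, and two-sided bounds for the first $n$ visits of an irreducible countable chain to a finite set, with an explicit correction in the transient case.
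\end{abstract}

The theorem of Donsker and Varadhan \cite{DV} gives the exponential rate at which the empirical measure of a Markov chain falls in a given set. Like its extensions (see \cite{DA} for a recent one), it concerns a fixed chain observed for a time going to infinity. In many applications the chain varies with the time, and one needs inequalities instead of limits. For half--spaces, there are the bounds of Le\'on and Perron \cite{LP} and of Moulos and Anantharam \cite{MA}. Kargin \cite{KA} treats vector--valued sums, with a prefactor depending on the dimension. For general sets, one can count types \cite{CCC}, or use in continuous time the density formula of Brydges, van der Hofstad and K\"onig \cite{BHK}. Both methods put in the exponent an error which is at least the number of states. Cerf \cite{CE}, extending an estimate obtained with Berestycki \cite{BC}, proved an inequality with no error at all, the Markov analogue of Csisz\'ar's inequality \cite{CS}:
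\begin{equation}\label{cerf}
\inf_x P_x\Big(\frac1nL_n\in C\Big)\,\leq\,\exp\Big(-n\inf_C I\Big)\,.
\end{equation}
He points out its two weaknesses: the closed set $C$ has to be convex, and the starting point cannot be chosen.

We remove both restrictions for chains on a finite set, and we prove the matching lower bound. The price is a small change of the set, whose size depends on the chain only through a cover time. Our guide is the Gaussian case, where Borell's inequality \cite{BO} and the Cameron--Martin formula give the two large deviations bounds for any set, up to a displacement of the size of a typical sample. For a reversible chain in continuous time, stopped at an inverse local time, Gaussian estimates can be transferred to the local times by the Ray--Knight theorem \cite{EK}, as in the work of Ding, Lee and Peres \cite{DLP}. That route needs reversibility, and it leads to the Dirichlet form rather than to the functional $I$ of a discrete time chain. We shall work directly with the chain.

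\head{The model.}
Let $Y$ be a finite set with at least two points and let $\cM(Y)$ be the set of the probability measures on $Y$. Let $(X_n)_{n\geq0}$ be an irreducible Markov chain on $Y$, with kernel $\pi$ and invariant probability $m$. It need not be reversible or aperiodic. We write $P_x$ for its law when $X_0=x$, and we set
$$L_n(z)\,=\,\sum_{k=0}^{n-1}1_{\{X_k=z\}}\,,\qquad
I(\nu)\,=\,\sup_{u>0}\,\sum_{z\in Y}\nu(z)\ln\frac{u(z)}{\pi u(z)}\,.$$
The functional $I$ is defined for every non--negative measure $\nu$. It is non--negative, convex and homogeneous, and $I(m)=0$. We endow $\cM(Y)$ with the distance
$$D(\mu,\nu)\,=\,\max_{z\in Y}\,\Big|\ln\frac{\mu(z)+m(z)}{\nu(z)+m(z)}\Big|\,.$$
It compares the densities with respect to $m$ at every site, in absolute terms where they are bounded and in relative terms where they are large. We denote by $B(\mu,\delta)$ the closed ball of center $\mu$ and radius $\delta$. For $A\subset\cM(Y)$, we define
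$$A^{\delta}\,=\,\big\{\,\mu:B(\mu,\delta)\cap A\neq\varnothing\,\big\}\,,\qquad
A^{-\delta}\,=\,\big\{\,\mu:B(\mu,\delta)\subset A\,\big\}\,.$$
Finally, let $T$ be the expected time needed to visit all of $Y$, from the worst starting point, by the symmetrized chain, whose kernel is
$$\pi^s(x,y)\,=\,\frac12\Big(\pi(x,y)+\frac{m(y)\pi(y,x)}{m(x)}\Big)\,.$$
For a reversible chain, $T$ is the usual cover time.

\begin{theorem*}
There exists a universal constant $K$ with the following property. Suppose that
$$\delta\,=\,K\sqrt{T/n}\,\leq\,1\,.$$
Then, for any $x\in Y$ and any subset $A$ of $\cM(Y)$,
\begin{equation}\label{main}
\frac1{30}\exp\Big(-n\inf_{A^{-\delta}}I\Big)\,\leq\,
P_x\Big(\frac1nL_n\in A\Big)\,\leq\,
\exp\Big(-n\inf_{A^{\delta}}I\Big)\,.
\end{equation}
\end{theorem*}

\noindent
Sending $n$ to $\infty$, we recover the large deviations principle. The number of states and the transition probabilities enter the error only through $T$, and the same radius works for all the deviations, whether their probability is of order one or extremely small.

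Consider for instance the lazy simple random walk on the torus $(\mathbb Z/N\mathbb Z)^d$. A smooth non--constant profile has a cost $nI$ of order $n/N^2$. An error $N^d\ln n$ in the exponent is negligible only when $n\gg N^{d+2}\ln N$. In contrast, our radius is small as soon as $n$ is large compared to $N^2$ for $d=1$, to $N^2(\ln N)^2$ for $d=2$, and to $N^d\ln N$ for $d\geq3$. For reversible chains, the cover time cannot be replaced by anything smaller.

\begin{proposition*}
Suppose that the chain is reversible.

\noindent
(i) If the lower bound in \eqref{main} holds at time $n$, for all $x$ and $A$, with some radius $\delta<\ln2$, then $n\geq T/30$.

\noindent
(ii) Suppose also that $\pi(y,y)\geq1/2$ for all $y$. If the lower bound holds for all large $n$, for all $x$ and $A$, with radii $\delta_n$, then $\liminf\delta_n\sqrt{n/T}$ is larger than a positive universal constant.
\end{proposition*}

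\noindent
The proof is given at the end. We make no claim of optimality for non--reversible chains.

Since the theorem holds for all sets, it can be integrated. We obtain a Varadhan lemma which needs no convexity of the functional, and no condition on the complexity of its gradients such as those used for product measures in \cite{AU}.

\begin{corollary*}[Varadhan's lemma at finite time]
Let $\delta=K\sqrt{T/n}\leq1$ and let $\Psi:\cM(Y)\to[0,\infty]$ be any function. We set
$$S_-\,=\,n\inf_\mu\Big(I(\mu)+\inf_{B(\mu,\delta)}\Psi\Big)\,,\qquad
S_+\,=\,n\inf_\mu\Big(I(\mu)+\sup_{B(\mu,\delta)}\Psi\Big)\,.$$
Then, for any $x\in Y$,
$$\frac1{30}\,e^{-S_+}\,\leq\,E_x\big(e^{-n\Psi(L_n/n)}\big)\,\leq\,(1+S_-)\,e^{-S_-}\,,$$
the last member being $0$ if $S_-=\infty$.
\end{corollary*}

\noindent
The first inequality is \eqref{main} applied to balls. For the second one, we take $A=\{n\Psi\leq t\}$. We have $nI\geq S_--t$ on $A^\delta$, whence
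$$E_x\big(e^{-n\Psi(L_n/n)}\big)=\int_0^\infty e^{-t}P_x\big(n\Psi(L_n/n)\leq t\big)\,dt
\leq\int_0^\infty\min\big(e^{-t},e^{-S_-}\big)\,dt=(1+S_-)e^{-S_-}.$$

We turn to the non compact situation of \cite{BC,CE}, in the discrete case. Let $\Pi$ be an irreducible Markov kernel on a countable set $X$ containing $Y$. Let $L_n^Y$ be the empirical measure of the first $n$ visits to $Y$; the event $\{L_n^Y\in A\}$ requires that these visits occur. The functional of \cite{CE} is
$$I_Y(\mu)\,=\,\sup_u\,\sum_{z\in Y}\mu(z)\ln\frac{u(z)}{\Pi u(z)}\,,$$
where $u$ is bounded between two positive constants and $\Pi u\leq u$ outside $Y$. For $y,z\in Y$, let $\Pi_Y(y,z)$ be the probability that the chain starting from $y$ returns to $Y$ and does so first at $z$. We set
$$p(y)\,=\,\sum_{z\in Y}\Pi_Y(y,z)\,,\qquad \pi(y,z)\,=\,\frac{\Pi_Y(y,z)}{p(y)}\,,\qquad V\,=\,-\ln p\,.$$
The kernel $\pi$ is irreducible on $Y$, and $m,I,D,T$ refer to it.

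\begin{corollary*}[Visits to a finite set]
Let $x\in Y$, $A\subset\cM(Y)$ and $\delta=K\sqrt{T/n}<1/2$. If $\Pi$ is recurrent, then \eqref{main} holds with $L_n^Y$ and $I_Y$ in place of $L_n/n$ and $I$. In general,
\begin{align*}
P_x\big(L_n^Y\in A\big)\,&\geq\,\frac1{30}\exp\Big(-n(1+2\delta)\inf_{A^{-\delta}}I_Y-2n\delta\,m(V)\Big)\,,\\
P_x\big(L_n^Y\in A\big)\,&\leq\,\frac1{\delta\min p}\exp\Big(-n(1-2\delta)\inf_{A^{\delta}}I_Y+2n\delta\,m(V)\Big)\,.
\end{align*}
\end{corollary*}

\noindent
Let us prove this. By optional stopping, an admissible function $u$ satisfies $\Pi u\geq\Pi_Yu$ on $Y$. Conversely, we extend a positive function $u$ on $Y$ by its expected value at the entrance point in $Y$, counting $0$ if $Y$ is not reached. The extension is harmonic outside $Y$, it satisfies $\Pi u=\Pi_Yu$ on $Y$, and it becomes admissible when we add an arbitrarily small positive constant. Therefore $I_Y(\mu)=I(\mu)+\mu(V)$. In the recurrent case, $V=0$ and the theorem applies directly.

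In general, let $\Psi(\mu)=\mu(V)$ on $A$ and $\Psi=\infty$ elsewhere. Then $P_x(L_n^Y\in A)$ lies between the expectation of $e^{-n\Psi(L_n/n)}$ for the chain $\pi$ and $1/\min p$ times this expectation. On $B(\mu,\delta)$, the quantity $(\nu+m)(V)$ is within a factor $e^{\delta}$ of $(\mu+m)(V)$. Thus
$$\frac{S_+}n\,\leq\,(1+2\delta)\inf_{A^{-\delta}}I_Y+2\delta\,m(V)\,,\qquad
\frac{S_-}n\,\geq\,(1-\delta)\inf_{A^{\delta}}I_Y-\delta\,m(V)\,.$$
We conclude with the previous corollary and the inequality $\delta(1+S)\leq e^{\delta S}$.

For example, take the simple random walk on $\mathbb Z^d$, $d\geq3$, and for $Y$ a cube of side $N$. The matrix $\Pi_Y$ is symmetric, it is at least $1/(2d)$ between neighbours, and $p\geq1/2$. The effective resistances are bounded uniformly in $N$, so Matthews' bound \cite{AF} gives $T=O(N^d\ln N)$. The capacity of the cube is $O(N^{d-2})$, so $m(V)=O(N^{-2})$. All the corrections are thus $o(n/N^2)$ when $N\to\infty$ and $n\gg N^d\ln N$.

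\medskip
We start now the proof of the theorem. For the upper bound, we condition the chain on the deviation and we regard it as a controlled chain, in the spirit of Marton \cite{MT} and of Dupuis and Ellis \cite{DE}. The predicted transitions of this chain nearly form a stationary flow. We make them stationary by adding a little occupation time of a reference chain. The difficulty is that the reference chain has to resemble the trajectory, and yet it has to be chosen beforehand. The main step is to cover the space of flows by convex cells, each having its own reference chain, in such a way that the sum over the cells costs only a time of order $T$. Convex coverings have been used for independent variables by Cook and Dembo \cite{CD}. Ours comes from an entropy increment argument, as in the proofs of regularity lemmas.

\head{Links, flows and hitting times.}
Let $\rho(y,z)$ be the commute time between $y$ and $z$ for the chain $\pi^s$. By theorem 1.9 of \cite{DLP}, $\sqrt T$ is comparable, up to universal constants, to
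\begin{equation}\label{gamma}
\inf\,\max_{z\in Y}\,\sum_{j\geq0}2^{j/2}\,\mathrm{diam}\,\cA_j(z)\,.
\end{equation}
The infimum is over the nested partitions $(\cA_j)$ of $Y$ such that $\cA_0=\{Y\}$ and $|\cA_j|\leq2^{2^j}$, the set $\cA_j(z)$ is the block containing $z$, and the diameter is taken for the distance $\sqrt\rho$. We fix partitions which are optimal within a factor $2$, and we call $\gamma$ twice the corresponding maximum. In particular, $4\rho\leq\gamma^2$.

We select a point in each block. If a block of $\cA_{j+1}$ and the block of $\cA_j$ containing it have distinct selected points $y,z$, we say that $e=(y,z)$ is a \emph{link} of level $j(e)=j$, and we set $d_e=2\sqrt{\rho(y,z)}$. There are finitely many links, and at most $4^{2^j}$ of level $j$. Every point is joined to the selected point of $\cA_0$ by a path of links along which
\begin{equation}\label{path}
\sum_e2^{j(e)/2}d_e\,\leq\,\gamma\,,
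\end{equation}
and every link belongs to such a path. We set
$$\eps\,=\,\gamma/\sqrt n\,.$$
Both inequalities in \eqref{main} become weaker when $\delta$ increases. So it is enough to prove them with a radius equal to a universal multiple of $\eps$, when $\eps$ is smaller than a universal constant.

We write $\one_x$ for the unit mass at $x$, $\osc f=\max f-\min f$, and $\nabla f(x,y)=f(y)-f(x)$. For a measure $\nu$ and a kernel $q$, we denote by $\nu\otimes q$ the measure $\nu(x)q(x,y)$ on $Y^2$. A \emph{flow} is a non--negative measure $J$ on $Y^2$ which vanishes wherever $\pi$ does and whose two marginals are equal. We write $J=m_J\otimes\pi_J$. With $H$ the relative entropy, we set
$$H(J\,|\,q)\,=\,\sum_xm_J(x)\,H\big(\pi_J(x,\cdot)\,|\,q(x,\cdot)\big)\,,\qquad \cI(J)\,=\,H(J\,|\,\pi)\,.$$
These are convex functions of $J$. We shall use the classical formula
\begin{equation}\label{dual}
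I(\nu)\,=\,\min\big\{\,\cI(J):J\text{ is a flow and }m_J=\nu\,\big\}\,,
\end{equation}
with $\min\varnothing=\infty$. It follows from the minimax theorem, applied to the function $\sum_x\nu(x)\big(H(q(x,\cdot)\,|\,\pi(x,\cdot))+\psi(x)-q\psi(x)\big)$ of the kernel $q$ and of $\psi=\ln u$.

Let $c=m\otimes\pi$, and let $\cK$ be the compact convex set of the flows $R$ of total mass $1$ such that $R\geq c/4$. These will be our reference flows. Fix $R\in\cK$. The kernel $\pi_R$ has the same support as $\pi$. Let $h_z(x)$ be the mean hitting time of $z$ from $x$ for the chain $\pi_R$. By Kac's formula,
\begin{equation}\label{kac}
\pi_Rh_z(x)-h_z(x)\,=\,\frac{1_{\{x=z\}}}{m_R(z)}-1\,.
\end{equation}
Let $y\neq z$, let $g=h_y-h_z$ and let $\kappa=h_y(z)+h_z(y)$. The triangle inequality for hitting times gives $g(y)\leq g\leq g(z)$, so that $\osc g=\kappa$. By \eqref{kac},
$$R\big((\nabla g)^2\big)\,=\,2m_R\big(g\,(g-\pi_Rg)\big)\,=\,2\kappa\,.$$
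The Dirichlet principle for $\pi^s$ (see \cite{AF}, chapter 3) yields
$$\kappa^2\,=\,\big(g(z)-g(y)\big)^2\,\leq\,\tfrac12\,\rho(y,z)\,c\big((\nabla g)^2\big)\,\leq\,4\rho(y,z)\,\kappa\,.$$
Hence, uniformly over $R\in\cK$,
\begin{equation}\label{pot}
\osc g\,\leq\,d^2\,,\qquad R\big((\nabla g)^2\big)\,\leq\,2d^2\qquad\text{whenever }d^2\geq4\rho(y,z)\,.
\end{equation}
We may always take $d=\gamma$. If $e=(y,z)$ is a link, we may take $d=d_e$, and we then write $g_e^R$ for $g$. Since a commute time is at least a mean return time, we have also
\begin{equation}\label{mass}
\forall z\in Y\qquad m_R(z)\,\geq\,1/\gamma^2\,.
\end{equation}

For a signed measure $\xi$ of total mass $0$, we define the function $G_R\xi(z)=\xi(h_z)$. The linear map $w\mapsto(wm_R)(\pi_R-\Id)$ vanishes only on the constants, so its image is the space of all such measures. By \eqref{kac}, $G_R$ sends the image of $w$ to $w-m_R(w)$. Thus
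\begin{equation}\label{green}
(wm_R)(\pi_R-\Id)=\xi\quad\Longleftrightarrow\quad w-G_R\xi\text{ is constant}\,,
\end{equation}
and $m_R(G_R\xi)=0$. Moreover \eqref{pot} implies that
\begin{equation}\label{dipole}
\forall x,x'\in Y\qquad\osc G_R(\one_x-\one_{x'})\,\leq\,\gamma^2\,.
\end{equation}

Finally, let $J$ be any flow and let $f=m_J/m_R$. The entropy inequality and the bound $e^t\leq1+t+t^2$, valid for $t\leq1$, show that, for any function $\phi\leq1$ on $Y^2$,
$$J(\phi)\,\leq\,H(J\,|\,\pi_R)+(m_J\otimes\pi_R)(\phi+\phi^2)\,.$$
We have $J(\nabla g)=0$ and $(m_J\otimes\pi_R)(\nabla g)=f(y)-f(z)$. With $d$ as in \eqref{pot} and $0\leq\beta\leq1/d^2$, the choices $\phi=\pm\beta\nabla g$ and $\phi=(\nabla g)^2/d^4$ give
\begin{align}
\beta\,|f(y)-f(z)|\,&\leq\,H(J\,|\,\pi_R)+2\beta^2d^2\max f\,,\label{entA}\\
J\big((\nabla g)^2\big)\,&\leq\,d^4H(J\,|\,\pi_R)+4d^2\max f\,.\label{entB}
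\end{align}

\head{Three lemmas.}
The first lemma converts an error in the exponent into a displacement. For $\mu\in\cM(Y)$ and $\eta\in[0,1]$, we set $\mu_\eta=(1-\eta)\mu+\eta m$. By convexity, $I(\mu_\eta)\leq(1-\eta)I(\mu)$.

\begin{lemma*}[Shrinking]
Let $r,s>0$ be such that $nI(\mu)\leq r$ and $44s\eps\leq1$. If $\eta\leq s\eps+s/\sqrt r$, then $D(\mu,\mu_\eta)\leq44s\eps$.
\end{lemma*}

\begin{proof}
Let $f=\mu/m$. We claim that
$$\frac{|1-f|}{1+f}\,\leq\,\min\big(1,21\eps\sqrt r\big)\,.$$
We may suppose that $\eps^2r\leq1$. We apply \eqref{entA} with $R=c$, $d=\gamma$ and an optimal flow for $\mu$, so that $H(J\,|\,\pi_R)=I(\mu)\leq\eps^2r/\gamma^2$. The choice $\beta=1/(4\gamma^2)$ gives $\osc f\leq4+\frac12\max f$. Since $m(f)=1$, we get $\max f\leq10$. The choice $\beta=\eps\sqrt r/\gamma^2$ then gives $\osc f\leq21\eps\sqrt r$, and the claim follows. Hence the ratio
$$\frac{\mu_\eta+m}{\mu+m}\,=\,1+\eta\,\frac{1-f}{1+f}$$
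differs from $1$ by at most $22s\eps\leq1/2$, and its logarithm is at most $44s\eps$ in absolute value.
\end{proof}

The second lemma is a standard chaining estimate. Let $Q$ be the law of an arbitrary process $(X_k)$ with values in $Y$. Let $(\cF_k)$ be its filtration, let $q_k$ be the conditional law of $X_{k+1}$ given $\cF_k$, and let $\sigma\leq n$ be a stopping time. For $R\in\cK$, we set
\begin{equation}\label{xi}
\xi\,=\,\sum_{k<\sigma}(q_k-\one_{X_k})\,,\qquad W\,=\,\osc G_R\xi\,,\qquad Z_k^e\,=\,\nabla g_e^R(X_k,X_{k+1})\,.
\end{equation}

\begin{lemma*}[Noise]
Suppose that $\eps\leq1/2$ and that one of the two conditions
$$\sum_{k<\sigma}(Z_k^e)^2\,\leq\,14nd_e^2\,,\qquad\qquad
\sum_{k<\sigma}E_Q\big((Z_k^e)^2\,|\,\cF_k\big)\,\leq\,14nd_e^2$$
holds $Q$--almost surely for all the links $e$. Then $E_Q(W)\leq K_1\eps n$, where $K_1$ is universal.
\end{lemma*}

\begin{proof}
Let $M=G_R\big(\sum_{k<\sigma}(\one_{X_{k+1}}-q_k)\big)$. By \eqref{dipole}, $W\leq\osc M+\eps^2n$. For a link $e=(y,z)$,
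$$M(y)-M(z)\,=\,\sum_{k<\sigma}\big(Z_k^e-E_Q(Z_k^e\,|\,\cF_k)\big)\,.$$
Let $|\beta|\leq1/(2d_e^2)$, so that $|\beta Z_k^e|\leq1/2$. For $|t|\leq1/2$, we have $e^{t-t^2}\leq1+t$ and $e^t\leq1+t+t^2$. Therefore $\exp\big(\beta Z_k^e-\beta E_Q(Z_k^e\,|\,\cF_k)-\beta^2v_k\big)$ has conditional expectation at most $1$, both for $v_k=(Z_k^e)^2$ and for $v_k=E_Q((Z_k^e)^2\,|\,\cF_k)$. Under either condition, we obtain
$$E_Q\big(e^{\beta(M(y)-M(z))}\big)\,\leq\,e^{14\beta^2nd_e^2}\,.$$
If $e$ has level $j$, then \eqref{path} allows us to take $\beta=\pm2^{j/2}/(d_e\sqrt n)$, whence
$$Q\Big(|M(y)-M(z)|>t\,2^{j/2}d_e\sqrt n\Big)\,\leq\,2e^{-(t-14)2^j}\,.$$
We sum over the links and we use \eqref{path} again:
$$Q\big(\osc M>2t\eps n\big)\,\leq\,2\sum_{j\geq0}\big(4e^{14-t}\big)^{2^j}\,.$$
It remains to integrate over $t\geq17$.
\end{proof}

The third lemma provides the reference flows. It is purely deterministic.

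\begin{lemma*}[Covering]
There exist finitely many convex sets $\cC_i$ covering $\cK$, and flows $R_i\in\cK$, such that
\begin{equation}\label{kraft}
\sum_i\exp\big(-768\,\gamma^2\,\cI(R_i)\big)\,\leq\,2\,,
\end{equation}
and such that, for any $J\in\cC_i$ and any link $e$,
\begin{equation}\label{cell}
m_{R_i}\leq2m_J\,,\qquad J\big((\nabla g_e^{R_i})^2\big)\leq7d_e^2\,,\qquad
J\Big(\ln\frac{\pi_{R_i}}\pi\Big)\geq\cI(R_i)\,.
\end{equation}
\end{lemma*}

\begin{proof}
Let $\cC$ be a non--empty compact convex subset of $\cK$ and let $R$ minimize $\cI$ on $\cC$. Since $R$ is positive on the support of $\pi$, the function $\cI$ is differentiable at $R$, with gradient $\ln(\pi_R/\pi)$. Thus, for $J\in\cC$,
\begin{equation}\label{pyth}
\cI(J)-H(J\,|\,\pi_R)\,=\,J\Big(\ln\frac{\pi_R}\pi\Big)\,\geq\,\cI(R)\,.
\end{equation}
To each link $e=(y,z)$ of level $j$, we associate three linear inequalities in $J$, which we call \emph{tests} of level $j$. With $f=m_J/m_R$, they read
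$$\pm\big(f(y)-f(z)\big)\,\leq\,\frac{2^{j/2}d_e}{4\gamma}\,,\qquad J\big((\nabla g_e^R)^2\big)\,\leq\,7d_e^2\,.$$
They are all strict at $J=R$. If $J$ satisfies all the tests, then $\osc f\leq1/2$ by \eqref{path}, so that $1/2\leq f\leq3/2$. If in addition a test of level $j$ is an equality, then
\begin{equation}\label{gain}
H(J\,|\,\pi_R)\,\geq\,\frac{2^j}{192\,\gamma^2}\,.
\end{equation}
Indeed, for the first two tests, this is \eqref{entA} with $\beta=2^{j/2}/(24\gamma d_e)$, which is at most $1/d_e^2$ by \eqref{path}. For the third test, \eqref{entB} gives $H(J\,|\,\pi_R)\geq1/d_e^2\geq2^j/\gamma^2$.

We number the tests $1,2,\dots$ by non--decreasing level, and we call $j(t)$ the level of the test $t$. Let $\cC^0$ be the set of the $J\in\cC$ which satisfy all the tests. For $t\geq1$, let $\cC^t$ be the set of the $J\in\cC$ which satisfy the tests $1,\dots,t-1$ and the reversed non--strict inequality in the test $t$. These sets are compact and convex, and they cover $\cC$. The pair $(\cC^0,R)$ satisfies \eqref{cell}.

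Let $t\geq1$ and $J\in\cC^t$. On the segment from $R$ to $J$, let $J'$ be the first point where a test of rank at least $t$ becomes an equality. All the tests hold at $J'$, because those of rank smaller than $t$ hold at both ends of the segment. So $J'$ satisfies \eqref{gain} with $j=j(t)$. The function $H(\cdot\,|\,\pi_R)$ is convex and vanishes at $R$, thus $J$ satisfies the same bound. By \eqref{pyth},
\begin{equation}\label{incr}
\inf_{\cC^t}\cI\,\geq\,\cI(R)+\frac{2^{j(t)}}{192\,\gamma^2}\,.
\end{equation}

We start with $\cC=\cK$, we record the pair $(\cC^0,R)$, and we repeat the construction in each non--empty $\cC^t$, $t\geq1$. Since $\cI$ is bounded on $\cK$, \eqref{incr} shows that the procedure stops after finitely many generations. The recorded sets therefore cover $\cK$. The first generation contributes $1$ to the sum \eqref{kraft}. By \eqref{incr}, from one generation to the next, the contribution is multiplied by at most
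$$\sum_{j\geq0}3\cdot4^{2^j}e^{-4\cdot2^j}\,\leq\,\frac12\,.$$
This proves \eqref{kraft}.
\end{proof}

For the rest of the proof, we set
$$K_2\,=\,\max(200K_1,768)\,,\qquad\alpha\,=\,K_2\eps\,,\qquad\Delta\,=\,\alpha n\,,$$
and we suppose that $44\alpha\leq1$. Notice that $\Delta\geq768\gamma^2$, and that the noise lemma gives $E_Q(W)\leq\Delta/200$. We shall prove \eqref{main} with $\delta=46\alpha$.

\head{The upper bound.}
We first attach an element of $\cK$ to the trajectory. Let $N$ be the measure on $Y^2$ which counts the transitions $(X_k,X_{k+1})$, $k<n$. We set
$$v\,=\,n+G_c(\one_{X_0}-\one_{X_n})\,,\qquad F\,=\,\frac1{2n}\big(N+(vm)\otimes\pi\big)\,.$$
By \eqref{green}, $F$ is almost surely a flow of mass $1$. By \eqref{dipole}, $|v-n|\leq\gamma^2\leq n/2$. Thus
\begin{equation}\label{F}
F\in\cK\,,\qquad N\leq2nF\,,\qquad m_F\,\leq\,\frac34\Big(\frac1nL_n+m\Big)\,.
\end{equation}
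We fix a cell $\cC_i$ of the covering and we write $R=R_i$. The integral of $\ln(\pi_R/\pi)$ with respect to $(vm)\otimes\pi$ is non--positive. On the event $\{F\in\cC_i\}$, the last inequality in \eqref{cell} therefore yields $N(\ln(\pi_R/\pi))\geq2n\cI(R)$. The exponential of the left member is a likelihood ratio, of expectation $1$. Hence
\begin{equation}\label{first}
P_x(F\in\cC_i)\,\leq\,e^{-2n\cI(R)}\,.
\end{equation}
This is our counterpart of \eqref{cerf}. It holds for every $x$ because we have closed the trajectory.

We need a second bound. We introduce the random function
$$\Phi_i(t)\,=\,\inf\big\{\,I(L_n+wm_R):0\leq w\leq t\,\big\}\,,\qquad t\geq0\,,$$
where $w$ runs over the functions on $Y$. It is convex and non--increasing. It is almost surely finite for $t\geq\gamma^2$: by \eqref{green} and \eqref{dipole}, $N+(wm_R)\otimes\pi_R$ is a flow for some $w$ with $0\leq w\leq\gamma^2$.

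Let $\mathcal E\subset\{F\in\cC_i\}$ be an event of positive probability, depending on $X_0,\dots,X_n$. We take $Q=P_x(\cdot\,|\,\mathcal E)$ and $\sigma=n$ in \eqref{xi}. By the chain rule for the entropy, the variable
$$S\,=\,\sum_{k<n}H\big(q_k\,|\,\pi(X_k,\cdot)\big)$$
satisfies $E_Q(S)=-\ln P_x(\mathcal E)$. Let $w=\max G_R\xi-G_R\xi$, so that $0\leq w\leq W$. By \eqref{green}, the measure
$$\sum_{k<n}\one_{X_k}\otimes q_k\,+\,(wm_R)\otimes\pi_R$$
is a flow, with marginal $L_n+wm_R$. Formula \eqref{dual} and the convexity of the entropy give $\Phi_i(W)\leq S+W\cI(R)$. By \eqref{cell} and \eqref{F}, the first condition of the noise lemma holds. We conclude that, whatever the event $\mathcal E$,
\begin{equation}\label{transp}
E_Q(W)\,\leq\,\frac\Delta4\,,\qquad E_Q\big(\Phi_i(W)\big)\,\leq\,-\ln P_x(\mathcal E)+\Delta\,\cI(R)\,.
\end{equation}

Let $\theta=\Phi_i(\Delta/2)-\Phi_i(\Delta)\geq0$. We have
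$$\forall t\geq0\qquad\Phi_i(t)\,\geq\,\Phi_i(\Delta)+\theta\Big(1-\frac{2t}\Delta\Big)\,,$$
by monotonicity for $t\leq\Delta$ and by convexity for $t\geq\Delta$. Let $r>0$ and let $l\geq0$ be an integer. We apply \eqref{transp} to the event
$$\mathcal E_l\,=\,\big\{\,F\in\cC_i,\ \Phi_i(\Delta)\geq r,\ l\leq\theta<l+1\,\big\}\,,$$
if it has positive probability, and we get
$$-\ln P_x(\mathcal E_l)+\Delta\,\cI(R)\,\geq\,r+l-\frac{l+1}2\,.$$
Summing over $l$, we obtain
\begin{equation}\label{second}
P_x\big(F\in\cC_i,\ \Phi_i(\Delta)\geq r\big)\,\leq\,5\,e^{-r+\Delta\cI(R)}\,.
\end{equation}
We take the geometric mean of \eqref{first} and \eqref{second}, with the weights $\alpha$ and $1-\alpha$. Since $\alpha n=\Delta\geq768\gamma^2$, we can sum over the cells with the help of \eqref{kraft}:
\begin{equation}\label{union}
\sum_iP_x\big(F\in\cC_i,\ \Phi_i(\Delta)\geq r\big)\,\leq\,5e^{-(1-\alpha)r}\sum_ie^{-\Delta\cI(R_i)}\,\leq\,10\,e^{-(1-\alpha)r}\,.
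\end{equation}

Now let $a$ be a real number such that $0<a\leq\inf_{A^\delta}I$; if there is none, there is nothing to prove. We choose $r=(na+3)/(1-\alpha)$, so that the sum \eqref{union} is at most $e^{-na}$. Suppose that none of the events in this sum occurs. Then there exist $i$ and $w$ such that $F\in\cC_i$, $0\leq w\leq\Delta$ and $I(L_n+wm_{R_i})<r$. Let $\mu$ be the probability measure proportional to $L_n+wm_{R_i}$. The normalizing constant lies between $n$ and $(1+\alpha)n$, and $wm_{R_i}\leq\frac32\alpha(L_n+nm)$ by \eqref{cell} and \eqref{F}. Thus
$$nI(\mu)<r\,,\qquad D(L_n/n,\mu)\,\leq\,2\alpha\,.$$
Let $\eta=\alpha+3/r$, so that $(1-\eta)r=na$. Then $I(\mu_\eta)<a$, hence $\mu_\eta\notin A^\delta$. Since $r\geq3$, the shrinking lemma applies with $s=K_2$, and it gives $D(L_n/n,\mu_\eta)\leq46\alpha=\delta$. Therefore $L_n/n\notin A$. We have proved that $P_x(L_n/n\in A)\leq e^{-na}$, which is the upper bound.

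\head{The lower bound.}
Let $\mu^0\in\cM(Y)$ and let $r_0>0$ be such that $nI(\mu^0)\leq r_0$. It is enough to show that
\begin{equation}\label{goal}
P_x\big(D(L_n/n,\mu^0)\leq46\alpha\big)\,\geq\,\frac1{30}\,e^{-r_0}\,.
\end{equation}
We set $\eta=\min(1,10\eps+10/\sqrt{r_0})$, $\mu=(\mu^0)_\eta$ and $r=nI(\mu)$. The shrinking lemma and the inequality $r\leq(1-\eta)r_0$ give
\begin{equation}\label{room}
D(\mu^0,\mu)\leq440\eps\leq\alpha\,,\qquad\mu\geq\eps m\,,\qquad r+\eps r+10\sqrt r\,\leq\,r_0\,.
\end{equation}
Let $J$ be an optimal flow for $\mu$. The usual change of measure would run the chain $\pi_J$, but this chain may mix very slowly, or even be reducible. Instead, we give each site a quota of departures with the kernel $\pi_J$, after which it uses a reference kernel. We set
$$R\,=\,\tfrac12(J+c)\in\cK\,,\qquad\nu\,=\,(n-\Delta)\mu\,,\qquad b\,=\,\nu+2\Delta m_R\,.$$
We build the process from stacks of instructions, as in \cite{DF}: the $i$--th departure from $z$ leads to the site $\zeta_{z,i}$, and these variables are independent. The law $P_x$ is obtained when each $\zeta_{z,i}$ has the law $\pi(z,\cdot)$. We define $Q$ by giving to $\zeta_{z,i}$, for $1\leq i\leq b(z)$, the law
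$$q_{z,i}\,=\,t_{z,i}\,\pi_J(z,\cdot)+(1-t_{z,i})\,\pi_R(z,\cdot)\,,$$
where $t_{z,i}$ is the length of $[i-1,i]\cap[0,\nu(z)]$. The other instructions are unchanged.

Let $\sigma=\max\{\,k\leq n:L_k\leq b\,\}$. It is a stopping time, since $L_{k+1}$ is $\cF_k$--measurable. We set $L'=\min(L_\sigma,\nu)$ and $L''=L_\sigma-L'$. By construction,
\begin{equation}\label{comp}
\sum_{k<\sigma}\one_{X_k}\otimes q_k\,=\,L'\otimes\pi_J+L''\otimes\pi_R\,\leq\,nJ+2\Delta R\,\leq\,3nR\,.
\end{equation}
By \eqref{pot}, the second condition of the noise lemma holds. Markov's inequality yields
\begin{equation}\label{small}
Q(W>\Delta/2)\,\leq\,1/100\,.
\end{equation}

We claim that $\nu\leq L_n\leq b$ on the event $\{W\leq\Delta/2\}$. Let $U=\nu-L'$ be the unused quota and let $w=L''/m_R$. Notice that $w=0$ on the support of $U$. Since $\nu\pi_J=\nu$, the identity in \eqref{comp} gives
$$(wm_R)(\pi_R-\Id)\,=\,\xi+U\pi_J-U\,.$$
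By \eqref{green}, the function $\varphi=w-G_R\xi$ therefore satisfies
$$\sum_y\frac{R(y,z)}{m_R(z)}\,\varphi(y)\,\geq\,\varphi(z)\qquad\text{whenever }U(z)=0\,.$$
The left member is an average for the time reversal of $\pi_R$, which is irreducible. We apply the maximum principle. If $U\neq0$, then $\varphi$ reaches its maximum on the support of $U$, whence $w\leq W$. If $U=0$, then $\varphi$ is constant and $m_R(w)=\sigma-(n-\Delta)\leq\Delta$, whence $w\leq\Delta+W$. In both cases $w\leq3\Delta/2$. By \eqref{mass}, we have $\Delta m_R/2\geq1$, so $L_\sigma+1\leq b$ at every site, and this forces $\sigma=n$. Now $L'$ has mass at most $n-\Delta$, thus $m_R(w)\geq\Delta>W$. The case $U\neq0$ is excluded and the claim is proved.

Since $m_R=(\mu+m)/2$, the claim shows that the ratio of $L_n/n+m$ to $\mu+m$ lies in $[1-\alpha,1+\alpha]$. Together with \eqref{room}, this gives
\begin{equation}\label{close}
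W\leq\Delta/2\quad\Longrightarrow\quad D(L_n/n,\mu^0)\leq3\alpha\,.
\end{equation}

It remains to estimate the cost of the change of measure. The logarithm $\Lambda$ of the density of $Q$ with respect to the original law of the stacks is the sum of the independent variables
$$\lambda_{z,i}\,=\,\ln\frac{q_{z,i}(\zeta_{z,i})}{\pi(z,\zeta_{z,i})}\,,\qquad z\in Y\,,\quad1\leq i\leq b(z)\,.$$
By the convexity of the entropy,
$$E_Q(\Lambda)\,\leq\,(n-\Delta)\,\cI(J)+2\Delta\,\cI(R)\,\leq\,n\cI(J)\,=\,r\,.$$
Each $q_{z,i}$ is a convex combination of $\pi_J(z,\cdot)$ and $\pi(z,\cdot)$. Using \eqref{mass} and \eqref{room}, we get
$$E_Q(\lambda_{z,i})\,\leq\,H\big(\pi_J(z,\cdot)\,|\,\pi(z,\cdot)\big)\,\leq\,\frac{I(\mu)}{\mu(z)}\,\leq\,\frac{r\gamma^2}{n\eps}\,=\,\eps r\,.$$
Let $\lambda$ be one of these variables. We write $\lambda=\lambda'+\lambda''$, with $\lambda'=\max(\lambda-1,0)$ and $\lambda''=\min(\lambda,1)$. The quantity $e^{-\lambda}-1+\lambda$ dominates both $\lambda'$ and $(\lambda'')^2/3$, and $E_Q(e^{-\lambda})\leq1$. Therefore
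$$E_Q(\lambda')\,\leq\,E_Q(\lambda)\,\leq\,\eps r\,,\qquad E_Q\big((\lambda'')^2\big)\,\leq\,3E_Q(\lambda)\,.$$
Feige's inequality \cite{FE} states that a finite sum of independent non--negative variables, each of mean at most $1$, is smaller than its mean plus $1$ with probability at least $1/13$. We apply it to the variables $\lambda'/(\eps r)$, and we apply Chebyshev's inequality to the sum of the variables $\lambda''$, whose variance is at most $3r$. We obtain
$$Q\big(\Lambda\leq r+\eps r+10\sqrt r\big)\,\geq\,\frac1{13}-\frac3{100}\,.$$
This holds also when $r=0$, since then $\Lambda=0$. By \eqref{room} and \eqref{small}, the event $\{\Lambda\leq r_0,\ W\leq\Delta/2\}$ has probability at least $1/13-4/100>1/30$ under $Q$. Using \eqref{close}, we conclude that
$$P_x\big(D(L_n/n,\mu^0)\leq3\alpha\big)\,\geq\,E_Q\big(e^{-\Lambda}1_{\{\Lambda\leq r_0,\,W\leq\Delta/2\}}\big)\,\geq\,\frac1{30}\,e^{-r_0}\,.$$
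This implies \eqref{goal} and completes the proof of the theorem.

\head{The optimality of the radius.}
We prove finally the proposition. The lower bound, applied to $A=B(m,\delta)$, reads
\begin{equation}\label{typ}
P_x\big(D(L_n/n,m)\leq\delta\big)\,\geq\,1/30\,.
\end{equation}
If $\delta<\ln2$, every measure in this ball has full support. So, from any starting point, the chain covers $Y$ within $n$ steps with probability at least $1/30$. Hence $T\leq30n$, which is (i).

For (ii), we use the central limit theorem: $\sqrt n\,(L_n/(nm)-1)$ converges in law to a centered Gaussian vector $\Gamma$, and so $\sqrt n\,D(L_n/n,m)$ converges in law to $\frac12\max|\Gamma|$. Let $g=h_y-h_z$ be associated with the flow $R=c$. By \eqref{kac}, the difference $L_n(y)/m(y)-L_n(z)/m(z)$ is, up to a bounded term, the martingale $\sum_{k<n}\big(\pi g(X_k)-g(X_{k+1})\big)$. Therefore
$$E\big((\Gamma_y-\Gamma_z)^2\big)\,=\,\sum_xm(x)\,\mathrm{Var}_{\pi(x,\cdot)}(g)\,\geq\,\frac12\,c\big((\nabla g)^2\big)\,=\,\rho(y,z)\,,$$
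where the inequality comes from $\pi(x,x)\geq1/2$. By Talagrand's theorem \cite{TA}, $E(\max\Gamma)$ is at least a universal multiple of the quantity \eqref{gamma}, hence of $\sqrt T$.

Let $\ell=\liminf\delta_n\sqrt n$, which we may suppose finite. Passing to the limit in \eqref{typ}, we see that $\max|\Gamma|\leq2\ell$ with probability at least $1/30$. So the standard deviation of each coordinate is at most a universal multiple of $\ell$. By Gaussian concentration \cite{BO}, the same is true of $E(\max|\Gamma|)$. Thus $\ell$ is at least a universal multiple of $\sqrt T$, as stated in (ii).

\end{document}
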